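# A Short Proof of the Robustness Threshold in Erdős–Rényi Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness is a graph property under which nodes can reach consensus from local information despite adversaries. Zhang, Fata and Sundaram showed that, for each fixed $r\ge1$, Erdős–Rényi graphs become $r$-robust at edge probability $(\ln n+(r-1)\ln\ln n)/n$. We give a short, self-contained proof. It rests on one observation: a node with few neighbors outside its set either has low degree or has a neighbor inside the set. The resulting inequality treats all set sizes at once, and it serves on both sides of the threshold. It also shows that, for fixed $r$ and with probability tending to one, the random graph process becomes $r$-robust as soon as its minimum degree reaches $r$. Finally, we give a short proof of the same authors' theorem that deciding $r$-robustness is coNP-complete for each fixed $r\ge2$.

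## I. Introduction

Agents in a large network must often agree on a value while seeing only their neighbors, some of whom may misbehave. A natural defense is for each agent to discard the most extreme values that it receives. High connectivity does not guarantee that such rules succeed, but a stronger property called *robustness* does [1], [2]. It is therefore useful to know when a typical network is robust, and how hard it is to test a given one.

Both questions were answered by Zhang, Fata and Sundaram [3]. Their main theorem, first presented in [4], states that for fixed $r$ the threshold for $r$-robustness in Erdős–Rényi graphs equals the classical threshold for $r$-connectivity and minimum degree $r$ [5]. The theorem was later transferred to random intersection graphs [6], and its proof was adapted to random multipartite graphs [7]. The simplest earlier proof known to us is the one in [3]. It takes a union bound over sets of each size $k$, estimates a binomial tail as a function of $k$, and maximizes the result by calculus. The other side of the threshold is quoted from [5].

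We keep the union bound of [3] and replace the analysis that follows it by a combinatorial inequality about a single node. The inequality is linear in $k$, which cancels the factor $1/k$ in the estimate $\binom nk\le(en/k)^k$. The union bound is then a geometric series, with nothing to maximize and no ranges of $k$ to separate. The case $k=2$ of the same inequality gives the variance bound needed below the threshold, so no theorem about random graphs has to be quoted.

Section II fixes the terminology. Section III contains the whole proof of the threshold theorem, followed by its consequences. Section IV, which is independent of Section III, treats the complexity theorem, and Section V concludes.

## II. Robustness and Closed Sets

Throughout, $\mathcal G=\{\mathcal V,\mathcal E\}$ is a simple undirected graph on $n\ge2$ nodes, and $r$ is a positive integer. The following notions come from [1].

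**Definition 1 ($r$-Reachable Set).** A set $\mathcal S\subseteq\mathcal V$ is **$r$-reachable** if one of its nodes has $r$ or more neighbors in $\mathcal V\setminus\mathcal S$. For brevity, we call a nonempty set **closed** if it is not $r$-reachable.

**Definition 2 ($r$-Robust Graph).** A graph is **$r$-robust** if it does not have two disjoint closed sets.

Two facts are immediate.

* **(F1)** A graph that is not $r$-robust has a closed set of size at most $n/2$, namely the smaller of two disjoint ones.
* **(F2)** A graph with a node $v$ of degree less than $r$ is not $r$-robust. Indeed, fewer than $r$ edges join $\{v\}$ to $\mathcal V\setminus\{v\}$, so both sets are closed.

## III. The Threshold in Erdős–Rényi Random Graphs

In the random graph $\mathcal G_{n,p}$, each pair of the $n$ nodes is joined independently with probability $p$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Our goal is the following result, which is Theorem 3 of [3].

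**Theorem 1.** *Fix $r\ge1$, and let*
$$p=\frac{\ln n+(r-1)\ln\ln n+x}{n},\qquad x=x(n)=o(\ln n).\tag{1}$$
*If $x\to\infty$, then w.h.p. $\mathcal G_{n,p}$ is $r$-robust. If $x\to-\infty$, then w.h.p. it has a node of degree less than $r$ and is not $r$-robust.*

Let $q_k=\mathbb P(\mathrm{Bin}(n-k,p)<r)$ be the probability that a given node of a given $k$-set has fewer than $r$ neighbors outside that set. Thus $q_k$ is nondecreasing in $k$, and $q_1$ is the probability that a given node has degree less than $r$. The next lemma holds for all $n$, $p$ and $r$.

**Lemma 1.** *If $1\le k\le K<n$, then*
$$q_k\le q_1+kp\,q_K.\tag{2}$$
*Hence the expected number of closed $k$-sets is at most*
$$\left(\frac{e\,nq_1}{k}+e\,np\,q_K\right)^k.\tag{3}$$

*Proof.* Fix a $k$-set $\mathcal S$ and a node $v\in\mathcal S$. Let $A$ be the event that $v$ has fewer than $r$ neighbors outside $\mathcal S$, and let $B$ be the event that $v$ has a neighbor inside $\mathcal S$. These events are independent, and if $A$ occurs without $B$, then $v$ has degree less than $r$. Therefore
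$$q_k=\mathbb P(A\setminus B)+\mathbb P(B)\,\mathbb P(A)\le q_1+kp\,q_K.$$
Distinct nodes of $\mathcal S$ have disjoint sets of possible edges leaving $\mathcal S$, so $\mathcal S$ is closed with probability $q_k^k$. Multiplying by $\binom nk\le(en/k)^k$ and applying (2) gives (3). ∎

*Proof of Theorem 1.* We need the sum $q_k=\sum_{i<r}\binom{n-k}{i}p^i(1-p)^{n-k-i}$ only at $k=1$ and at $k=K$. Since $np\sim\ln n$ and $np^2\to0$, the factor $(1-p)^{n-k-i}$ is asymptotic to $e^{-(n-k)p}$ uniformly in $k$, and for $k=1$ the term $i=r-1$ dominates. Thus
$$nq_1\sim\frac{n(\ln n)^{r-1}e^{-np}}{(r-1)!}=\frac{e^{-x}}{(r-1)!},\qquad np\,q_K=O\!\left((\ln n)^re^{-(n-K)p}\right).\tag{4}$$

Suppose that $x\to\infty$, and take $K=\lfloor n/2\rfloor$. By (4), $nq_1\to0$ and $np\,q_K\le n^{-1/2+o(1)}$, so $\varepsilon=e(nq_1+np\,q_K)\to0$. By (F1) and (3),
$$\mathbb P(\text{not $r$-robust})\le\mathbb P(\text{some closed set has size at most }K)\le\sum_{k\ge1}\varepsilon^k\to0.\tag{5}$$

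Suppose that $x\to-\infty$, and let $Z$ count the nodes of degree less than $r$. Then $\mathbb EZ=nq_1\to\infty$. Any two such nodes form a closed set, and (2) with $k=K=2$ gives $q_2\le q_1/(1-2p)$. Hence
$$\mathbb E[Z^2]\le nq_1+n^2q_2^2=(1+o(1))(\mathbb EZ)^2.$$
By Chebyshev's inequality, $Z>0$ w.h.p., and (F2) completes the proof. ∎

**Remark 1.** The two terms in (3) explain why robustness and minimum degree share a threshold. The first counts nodes of low degree, and it alone is sensitive to the $\ln\ln n$ and $x$ in (1). The second covers everything else and is polynomially small. In [3, Lemma 4], these effects are combined in the function $e^{kp}/k$, which is extracted through a chain of estimates with four auxiliary constants, then differentiated and compared at its endpoints. Inequality (2) replaces those steps. The count $\binom nkq_k^k$ is taken from [3], and the use of a second moment below the threshold is standard.

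**Remark 2.** If deleting fewer than $r$ nodes disconnects a graph, then any two of the resulting components are disjoint closed sets of the original graph. For $n>r$, $r$-robustness therefore implies $r$-connectivity, which implies minimum degree at least $r$. So the proof also recovers the thresholds of [5] for these two properties.

### A. Implications for Consensus and Contagion

Fix $F\ge1$. By [2], the W-MSR filtering algorithm achieves resilient asymptotic consensus in every $(2F+1)$-robust network, provided that each normal node has at most $F$ malicious neighbors. This guarantee therefore applies w.h.p. to $\mathcal G_{n,p}$ when (1) holds with $r=2F+1$ and $x\to\infty$.

In *contagion with threshold $r$*, a node becomes permanently infected once it has at least $r$ infected neighbors. A different choice of $K$ gives the statements about larger sets in [3, Lemma 4 and Corollary 2].

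**Corollary 1.** *Fix $r\ge1$ and let $p$ be as in (1). Let $\alpha=\alpha(n)>0$ satisfy $\sup_n\alpha<1$ and $\ln\ln n=o(\alpha\ln n)$. If $x\to\infty$, then w.h.p. every nonempty set of at most $(1-\alpha)n$ nodes is $r$-reachable, and every initial set of $\lceil\alpha n\rceil$ nodes infects the whole graph. If $x\to-\infty$, then w.h.p. both statements fail.*

*Proof.* Let $x\to\infty$ and take $K=n-\lceil\alpha n\rceil$. By (4), $np\,q_K=O((\ln n)^re^{-\alpha np})\to0$. As in (5), w.h.p. no closed set has size at most $K$. The nodes that are never infected would form such a set, so there are none.

If $x\to-\infty$, then w.h.p. some node $v$ has degree less than $r$. The set $\{v\}$ is closed, and no initial set that omits $v$ can infect it. ∎

### B. Implications for the Random Graph Process

Give each pair of nodes an independent uniform label in $[0,1]$, and let $\mathcal G(s)$ be the graph formed by the pairs with label at most $s$. Bollobás and Thomason [8] proved that w.h.p. this process becomes $r$-connected when its minimum degree reaches $r$; see [9] for a version that tolerates edge deletions. Lemma 1 gives the analogue for robustness, by the usual device of comparing two nearby times.

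**Theorem 2.** *Fix $r\ge1$. W.h.p., simultaneously for all $s\in[0,1]$, the graph $\mathcal G(s)$ is $r$-robust if and only if its minimum degree is at least $r$.*

*Proof.* Define $p_\pm$ by (1) with $x=\pm\ln\ln\ln n$. Adding edges creates no new closed sets. So by Theorem 1 and (F2), w.h.p. both properties fail for all $s\le p_-$ and both hold for all $s\ge p_+$.

Apply Lemma 1 with $p=p_-$ and $K=\lfloor n/2\rfloor$. By (4), $\lambda=nq_1=O(\ln\ln n)$, and for large $n$ the bound (3) is at most $(e\lambda/k+1/2)^k\le2^{-k}e^{2e\lambda}$. Whether a set is closed does not depend on the labels inside it. Hence the expected number of sets of size at most $K$ that are closed in $\mathcal G(p_-)$ and contain an edge of $\mathcal G(p_+)$ is at most
$$p_+e^{2e\lambda}\sum_{k\ge1}k^22^{-k}=\frac{(\ln n)^{O(1)}}{n}\to0.$$

Suppose that there is no such set, and that $\mathcal G(s)$ is not $r$-robust for some $s\in[p_-,p_+]$. The closed set given by (F1) is also closed in $\mathcal G(p_-)$, so it contains no edge of $\mathcal G(s)$. Its nodes therefore have degree less than $r$ in $\mathcal G(s)$. The converse is (F2). ∎

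## IV. Complexity of Deciding Robustness

We now turn from random graphs to given ones, and reprove the hardness result of [3].

**Theorem 3.** *For each fixed $r\ge2$, deciding whether a graph is $r$-robust is coNP-complete.*

The proof in [3] modifies a reduction for matching cuts [10] and passes through four graph constructions. These first handle closed sets that partition the nodes, then arbitrary disjoint closed sets, and then both cases again for larger $r$. The partition problem is also treated in [11]. We use one construction for all $r\ge2$, keeping from [3] the idea that a large clique acts as a single unit.

**Definition 3 (Rule System and Quorum).** A **rule system** is a finite set $U$ together with a set $R$ of at least two rules $u\to v\vee w$, each on three distinct elements of $U$. A **quorum** is a nonempty set $Q\subseteq U$ that obeys every rule: if $u\in Q$, then $v\in Q$ or $w\in Q$.

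The first lemma is a variant of a result of Lachowski [12], whose reduction from set splitting we adapt. Both lemmas of this section are proved in the Appendix.

**Lemma 2.** *Deciding whether a rule system has two disjoint quorums is NP-hard.*

Given a rule system and $r\ge2$, define a graph $\mathcal H$ on the node set $U\times R\times\{1,\dots,r\}$ as follows.

1. For each $u\in U$, the nodes with first coordinate $u$ form a clique $\mathcal B_u$, called a *block*.
2. For each rule $\sigma=(u\to v\vee w)$ and each $i$, join $(u,\sigma,i)$ to $(v,\sigma,i)$ and to the $r-1$ nodes $(w,\sigma,j)$ with $j\ne i$. The $r$ nodes $(u,\sigma,i)$ are the *guards* of $\sigma$.

**Lemma 3.** *For $r\ge2$, the graph $\mathcal H$ has two disjoint closed sets if and only if the rule system has two disjoint quorums.*

*Proof of Theorem 3.* Two disjoint closed sets certify that a graph is not $r$-robust, so the problem is in coNP. Since $\mathcal H$ can be built in polynomial time, Lemmas 2 and 3 show that it is coNP-hard. ∎

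## V. Summary

For fixed $r$, both sides of the threshold for $r$-robustness in Erdős–Rényi graphs follow from the inequality $q_k\le q_1+kp\,q_K$ and two values of a binomial tail. The same inequality gives the contagion result of [3] and the hitting time for robustness. For fixed $r\ge2$, a single clique construction shows that testing $r$-robustness is coNP-complete.

## Appendix

### A. Proof of Lemma 2

The following problem is NP-complete [13]: given a nonempty family of three-element subsets of a finite set $X$, decide whether $X$ can be partitioned into two parts that both meet every triple.

Given such a family, let $U$ consist of $X$, two new elements $t_0,t_1$, and a new element $d_{C,s}$ for each triple $C$ and each $s\in\{0,1\}$. For all $y\in X$, all $s\in\{0,1\}$ and all triples $C=\{a,b,c\}$, each listed in a fixed order, take the rules
$$y\to t_0\vee t_1,\qquad t_s\to a\vee d_{C,s},\qquad d_{C,s}\to b\vee c.$$

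By the third and first kinds of rule, every quorum contains $t_0$ or $t_1$. By the second and third kinds, it then meets every triple. So if $Q_0$ and $Q_1$ are disjoint quorums, both $X\cap Q_0$ and $X\setminus Q_0$ meet every triple.

Conversely, let $X_0,X_1$ be a partition of $X$ whose parts both meet every triple. Then the sets
$$Q_s=X_s\cup\{t_s\}\cup\{d_{C,s}:\text{the first element of $C$ is not in }X_s\},\qquad s\in\{0,1\},$$
are disjoint and obey all three kinds of rule. ∎

### B. Proof of Lemma 3

Edges between blocks only join nodes with the same second coordinate. Hence a guard of $u\to v\vee w$ has exactly $r$ neighbors outside its block: one in $\mathcal B_v$ and $r-1\ge1$ in $\mathcal B_w$. A node that is not a guard has $0$, $1$ or $r-1$ neighbors outside its block, and so fewer than $r$.

Let $Q$ be a quorum, and put $\mathcal S=\bigcup_{u\in Q}\mathcal B_u$. Since $Q$ obeys the rules, every guard in $\mathcal S$ has at least one of its $r$ neighbors from other blocks in $\mathcal S$. Thus $\mathcal S$ is closed, and disjoint quorums give disjoint closed sets.

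Conversely, let $\mathcal S$ be closed, and put $Q=\{u:\mathcal S\cap\mathcal B_u\ne\emptyset\}$. For each $u\in Q$, the set $\mathcal S$ omits at most $r-1$ nodes of the clique $\mathcal B_u$. It therefore contains a guard of each rule $u\to v\vee w$. Being closed, it also contains one of that guard's $r$ neighbors in $\mathcal B_v\cup\mathcal B_w$. So $Q$ is a quorum. Finally, each block has $r|R|\ge2r$ nodes, so a closed set contains more than half of every block that it meets. Disjoint closed sets thus give disjoint quorums. ∎

## References

[1] H. Zhang and S. Sundaram, *Robustness of information diffusion algorithms to locally bounded adversaries*, in Proc. American Control Conference, 2012.

[2] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, *Resilient asymptotic consensus in robust networks*, IEEE J. Sel. Areas Commun., 31 (2013), pp. 766–781.

[3] H. Zhang, E. Fata, and S. Sundaram, *Robustness of complex networks with implications for consensus and contagion*, arXiv:1203.6119. Statement numbers refer to this version. See also *A notion of robustness in complex networks*, IEEE Trans. Control Netw. Syst., 2 (2015).

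[4] H. Zhang and S. Sundaram, *Robustness of complex networks with implications for consensus and contagion*, in Proc. 51st IEEE Conference on Decision and Control, 2012.

[5] P. Erdős and A. Rényi, *On the strength of connectedness of a random graph*, Acta Math. Acad. Sci. Hungar., 12 (1961), pp. 261–267.

[6] J. Zhao, O. Yağan, and V. Gligor, *On connectivity and robustness in random intersection graphs*, arXiv:1911.01822.

[7] E. Moradi Shahrivar, M. Pirani, and S. Sundaram, *Robustness and algebraic connectivity of random interdependent networks*, arXiv:1508.03650.

[8] B. Bollobás and A. Thomason, *Random graphs of small order*, Ann. Discrete Math., 28 (1985), pp. 47–97.

[9] L. Haller and M. Trujić, *On resilience of connectivity in the evolution of random graphs*, arXiv:1805.08744.

[10] M. Patrignani and M. Pizzonia, *The complexity of the matching-cut problem*, in Graph-Theoretic Concepts in Computer Science (WG), 2001.

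[11] G. C. M. Gomes and I. Sau, *Finding cuts of bounded degree: complexity, FPT and exact algorithms, and kernelization*, arXiv:1905.03134.

[12] Ł. Lachowski, *Complexity of the quorum intersection property of the Federated Byzantine Agreement System*, arXiv:1902.06493.

[13] L. Lovász, *Coverings and colorings of hypergraphs*, in Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973, pp. 3–12.
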